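# The Stochastic Multi-stage Fixed Charge Transportation Problem: Worst-Case Analysis of Budgeted Rolling Horizon Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertazzi and Maggioni showed that the rolling horizon approach has no finite worst-case bound for the stochastic multi-stage fixed charge transportation problem. We determine how fast the loss grows and how much of it can be avoided. Let $H$ be the deadline, let a policy see $W$ periods at a time, with $2\le W<H$, and put $n=\lceil H/W\rceil-1$. We assume integer demands and capacities, and unit costs revealed after each shipment. We also assume a known $\Phi>1$ such that any $W$ consecutive periods can serve the demand at an expected cost per unit of at most $\Phi$ times the minimum unit cost. The classical approach, using the demand once it is revealed, has worst-case ratio exactly $\Phi$ for every $W$. We obtain, with the same look-ahead, the bound
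$$\min\Big\{\Phi,\ \tfrac12\big(1+\sqrt{1+4n(\Phi-1)}\big)\Big\}.$$
When demands may be arbitrarily large, no deterministic policy with this look-ahead does better if $H\le 2W$, or in the limit of long windows with a fixed non-integer ratio $H/W$. For demands at most $\Lambda\ge2$, the best possible ratio has order $\min\{\Phi,\sqrt{\Phi\min\{n,\log_2\Lambda\}}\}$, even if randomization is allowed.

*Keywords:* Logistics, Fixed charge transportation problem, Multi-stage stochastic programming, Rolling horizon, Worst-case analysis.

## 1. Introduction

In the *single-sink fixed charge transportation problem*, a demand is covered by capacitated services, each with a fixed and a variable cost (see [10]). Bertazzi and Maggioni [4] introduced a stochastic multi-stage version, in which one service is offered per period and the demand has to be shipped within a deadline. They studied the *rolling horizon approach*, which repeatedly solves the problem on a short window and implements the first decision (see [7] for a bibliography).

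Their result for the general problem is negative. With a window of two periods and a deadline of four, the ratio between the cost of the approach and the optimal cost is unbounded [4, Theorem 4]. Their finite bounds [4, Theorems 5–7] are proved for cases without fixed costs. This leaves open what can be guaranteed in the presence of fixed costs, and whether the loss is caused by the short window or by the way the window is used.

Related analyses concern other models. We refer to [13] for rolling horizon policies in waste collection, to [12] for stationary discounted stochastic programs, to [3, 14] for on-line lot-sizing heuristics and to [1] for relax-and-fix heuristics. Square-root ratios are classical in on-line search and one-way trading (see [8, 11]), where prices are linear and the last resort is paid per unit. The on-line minimum knapsack problem has a constant ratio when accepted items can be removed [9]. In our problem purchases are final, and a shortage of one unit may trigger an entire fixed cost. We are not aware of an earlier guarantee for limited look-ahead in this setting.

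We assume integer demands and capacities, unit costs revealed after shipping, and $2\le W<H$. Instances are graded by a known bound $\Phi$ on the normalized cost of the window subproblems, defined in Section 3. Every instance with feasible subproblems has such a bound. With $n=\lceil H/W\rceil-1$, our contributions are:

- the exact ratio $\Phi$ of the classical approach, for every $W$, when it uses the revealed demand (Theorem 1);
- a *block policy* with ratio at most $\frac12(1+\sqrt{1+4n(\Phi-1)})$, which is below $\Phi$ exactly when $n<\Phi$ (Theorem 2);
- a *doubling policy* for which $n$ is replaced by $\log_2L_{\max}+2$, where $L_{\max}$ is the largest demand, so that the bound does not depend on the deadline (Theorem 3);
- lower bounds for all policies with the same look-ahead (Theorems 4 and 5), which
  1. always match the best of these three bounds up to an absolute constant factor;
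  2. match it exactly, for deterministic policies and unrestricted demand, if $H\le2W$, and asymptotically for long windows with non-integer $H/W$.

The upper bounds allow fixed costs, capacities, inventory costs, random unit costs and random demand at the same time. For $H=4$ and $W=2$, the setting of [4, Theorem 4], the classical ratio is $\Phi$ and the best deterministic ratio is exactly $\frac12(1+\sqrt{4\Phi-3})$.

Several ideas are borrowed. The balance between buying too early and too late is the one behind reservation prices [8]. The multiplicative weight in the doubling policy follows the exponential thresholds of [2, 15]. Our choice of the first shipment is inspired by core allocations for a single public good [6], with scenarios in the role of agents. The monotonicity argument in Theorem 1 is standard in model predictive control (see [5]).

Sections 2 and 3 describe and formulate the problem. Section 4 presents the policies and Section 5 their worst-case analysis. Section 6 evaluates the bounds numerically, and Section 7 concludes.

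## 2. Problem Description

A demand $L$ has to be shipped during the periods $T=\{0,\dots,H-1\}$. It takes values in a finite set $\mathcal U$ of positive integers, with probabilities $p_\ell>0$, smallest value $L_{\min}$ and largest value $L_{\max}$. In period $t$, an integer capacity $K_t\ge0$ can be bought at a fixed cost $Q_t\ge0$. Each unit shipped in that period costs a random amount $P_t\in[m_2,M_2]$, where $m_2>0$. Each unit still unshipped at the end of a period costs $h\ge0$. Fractional shipments are allowed.

The variables $L,P_0,\dots,P_{H-1}$ are independent. As in [4, Section 2], $P_t$ is revealed at the end of period $t$. The demand is revealed at the end of period $0$. The minimum expected total cost over all non-anticipative policies, computed with the data of the whole horizon, is denoted by $z^*$.

We choose the monetary unit so that $m_2=1$, and we write $c_t=\mathbb E(P_t)\ge1$.

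## 3. A Multi-stage Stochastic Programming Formulation

Let $x_t(\ell)$ indicate the purchase of the capacity in period $t$, and let $y_t(\ell)$ be the quantity shipped, when $L=\ell$. Consider the model

$$
\begin{aligned}
\min\quad&\sum_{\ell\in\mathcal U}p_\ell\sum_{t\in T}\Big[Q_tx_t(\ell)+c_ty_t(\ell)+h\Big(\ell-\sum_{k\le t}y_k(\ell)\Big)\Big]\\
\text{s.t.}\quad&\sum_{t\in T}y_t(\ell)=\ell,\qquad \ell\in\mathcal U,\\
&0\le y_t(\ell)\le K_tx_t(\ell),\quad x_t(\ell)\in\{0,1\},\qquad t\in T,\ \ell\in\mathcal U,\\
&x_0(\ell)=x_0,\quad y_0(\ell)=y_0,\qquad \ell\in\mathcal U.
\end{aligned}\tag{1}
$$

**Lemma 1.** *The optimal value of (1) is $z^*$, and it is attained by an integer solution. The same reduction holds for the problem restricted to any interval of periods.*

**Proof** A non-anticipative $y_t$ is independent of $P_t$, so $\mathbb E(P_ty_t)=c_t\mathbb E(y_t)$. The cost of a policy is therefore an average, over the paths of unit costs, of objective values of feasible solutions of (1). Conversely, every solution of (1) is a policy.

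For fixed binary variables, (1) is a linear program with integer bounds and right-hand sides. Each column of its equality constraints is a unit vector or the all-ones vector. This matrix is totally unimodular. □

We fix an integer optimal solution and mark its quantities with a star. The *residual* is the quantity still to be shipped. Shipping $y$ units out of a residual $R$ in period $t$ has *excess*
$$e_t(R,y)=Q_t\mathbf 1_{\{y>0\}}+(c_t-1)y+h(R-y)\ge0 .$$
The cost of a solution is $\mathbb E(L)$ plus its expected total excess. In particular, $z^*\ge\mathbb E(L)$.

A *plan* for $R$ on an interval of periods is a sequence of integer shipments that respects the capacities and totals at most $R$. It is *complete* if it totals $R$. Its excess is the sum of the excesses of its periods.

**Lemma 2.** *If $R\le R'$, any plan for $R'$ yields a plan for $R$ on the same periods whose excess and final residual are not larger.*

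**Proof** Make the same shipments until $R$ is exhausted. No shipment and no residual increases. □

A *window* consists of $W$ consecutive periods, and corresponds to a $(W+1)$-stage subproblem in [4]. Throughout the paper,
$$2\le W<H,\qquad n=\lceil H/W\rceil-1,\qquad \Phi>1,\qquad \delta=\Phi-1 .$$
We consider the instances that satisfy the following two conditions.

**(A1)** Model (1) restricted to the periods $0,\dots,W-1$ has optimal value at most $\Phi\,\mathbb E(L)$.

**(A2)** For all $1\le t\le H-W$ and $\ell\in\mathcal U$, there is a complete plan for $\ell$ on $t,\dots,t+W-1$ with excess at most $\delta\ell$.

Whenever these subproblems are feasible, both conditions hold for any
$$\Phi\ge M_2+(W-1)h+W\max_tQ_t/L_{\min}.$$

A *$W$-look-ahead policy* knows $H$, $W$, $h$, $m_2$, $\Phi$ and the distribution of $L$. In period $t$ it also knows everything revealed so far, together with $K_k$, $Q_k$ and the distribution of $P_k$ for $k\le t+W-1$. It must be feasible on every instance satisfying (A1) and (A2).

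Its *worst-case ratio* is the supremum of its expected cost divided by $z^*$, over all such instances with $L_{\max}\le\Lambda$. Here $\Lambda\in\{2,3,\dots\}\cup\{\infty\}$. We denote by $\rho^*$ the infimum of this ratio over deterministic $W$-look-ahead policies.

## 4. Budgeted Rolling Horizon Policies

The classical approach requires each window to finish the job at minimum cost. Our policies instead advance the shipment within a budget, and finish only when they must.

For a real number $N\ge1$, let $s_N>0$ solve $s(1+Ns)=\delta$, and put
$$a_N=1+Ns_N=\frac{1+\sqrt{1+4N\delta}}2,\qquad \alpha(N,\Phi)=\min\{\Phi,a_N\}.$$
Then $a_Ns_N=\delta$ and $a_N(a_N-1)=N\delta$. Hence $a_N<\Phi$ if and only if $N<\Phi$.

To *close* in period $t$, where $1\le t\le H-W$, means to execute a complete plan of minimum excess for the current residual on $t,\dots,t+W-1$. When $L=\ell$, this plan has excess at most $\delta\ell$, by (A2) and Lemma 2.

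### 4.1. The first step

Both policies begin with the same procedure, which has a budget rate $s>0$ and covers the periods $0,\dots,r-1$, where $1\le r\le W$. The difficulty is that one shipment $y_0$ has to suit all demands.

For integers $0\le y\le\min\{K_0,L_{\min}\}$, let $\sigma(y)=\mathbb E[e_0(L,y)]$. Let $\varphi_\ell(y,q)$ be the minimum excess of a plan for $\ell-y$ on $1,\dots,r-1$ with final residual at most $q$, or $+\infty$ if there is none. For $r=1$ the only plan is the empty one. The function $\varphi_\ell$ is non-increasing in $q$ and, by Lemma 2, in $y$.

The procedure keeps a *target* $q_\ell$ for each demand, initially $q_\ell=\ell+1$. With the current targets, define
$$\gamma_\ell(y)=\max\{0,\ s\ell-\varphi_\ell(y,q_\ell-1)\}.$$

> For $y=0,1,\dots,\min\{K_0,L_{\min}\}$, in this order, repeat the following as long as $\sum_\ell p_\ell\gamma_\ell(y)>\sigma(y)$: set $y_0=y$, and lower by one all the targets $q_\ell$ with $\gamma_\ell(y)>0$.

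Every repetition lowers a target and no target becomes negative, so the procedure ends. A demand $\ell$ is *retained* if its final target satisfies $q_\ell\le\ell$.

If no demand is retained, the policy executes in full an optimal solution of the subproblem in (A1). Otherwise it ships $y_0$ and observes $\ell$. If $\ell$ is retained, it executes a plan attaining $\varphi_\ell(y_0,q_\ell)$. If not, it closes in period $1$.

For the analysis, let $F$ be the set of demands that are not retained, or whose residual at the start of period $r$ is larger than in the optimal solution. Let $X_0$ be the expected excess of the optimal solution in periods $0,\dots,r-1$. Let $X(\ell)$ be its excess in periods $r,\dots,H-1$ when $L=\ell$. Thus
$$z^*=\mathbb E(L)+X_0+\mathbb E[X(L)].\tag{2}$$

**Lemma 3.** *(a) If some demand is retained, then*
$$\sigma(y_0)+\sum_{\ell\ \mathrm{retained}}p_\ell\,\varphi_\ell(y_0,q_\ell)\le s\,\mathbb E(L).$$
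*(b) In all cases, $s\sum_{\ell\in F}p_\ell\,\ell\le X_0$.*

**Proof** (a) Let $S$ be the set of demands whose target was lowered in the last repetition. The test of that repetition gives
$$\sigma(y_0)+\sum_{\ell\in S}p_\ell\varphi_\ell(y_0,q_\ell)<s\sum_{\ell\in S}p_\ell\ell .$$
The target of any other retained $\ell$ was last lowered at some $y\le y_0$. Hence $\varphi_\ell(y_0,q_\ell)\le\varphi_\ell(y,q_\ell)<s\ell$. Adding these inequalities, with weights $p_\ell$, proves (a).

(b) When the procedure leaves a value $y$, we have $\sum_\ell p_\ell\gamma_\ell(y)\le\sigma(y)$. Lowering targets cannot increase $\gamma_\ell(y)$. With the final targets, this inequality therefore holds for every $y$, and in particular for $y_0^*$.

If $\ell\in F$, the optimal residual at the start of period $r$ is at most $q_\ell-1$. The optimal excess in periods $1,\dots,r-1$ is then at least $\varphi_\ell(y_0^*,q_\ell-1)$. Consequently,
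$$X_0\ge\sigma(y_0^*)+\sum_{\ell\in F}p_\ell\varphi_\ell(y_0^*,q_\ell-1)\ge\sum_{\ell\in F}p_\ell\big[\gamma_\ell(y_0^*)+\varphi_\ell(y_0^*,q_\ell-1)\big]\ge s\sum_{\ell\in F}p_\ell\ell .$$
□

It remains to specify what is done from period $r$ on, when the observed demand $\ell$ is retained.

### 4.2. The block policy

Take $s=s_n$ and $r=H-nW$, so that $1\le r\le W$. Divide the periods $r,\dots,H-1$ into $n$ consecutive windows $B_1,\dots,B_n$.

At the start of $B_j$, with $j<n$, consider the plans for the current residual on $B_j$ that have excess at most $s\ell$. Execute one with the smallest final residual. If there is no such plan, close. At the start of $B_n$, close.

### 4.3. The doubling policy

Take $N=\log_2L_{\max}+2$, $s=s_N$ and $r=1$. For $t\ge1$, define the non-decreasing function
$$w_t(y)=\frac{Q_t\mathbf 1_{\{y>0\}}+\big(c_t-1+h(t-1)\big)y}{s\ell}.$$
A complete plan on $1,\dots,H-1$ has excess $s\ell\sum_tw_t(y_t)$.

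Let $R_t$ be the residual at the start of period $t$, and put $\lambda_1=1$. For $t=1,\dots,H-W-1$, proceed as follows.

1. If $R_t\le K_t$ and $w_t(R_t)\le1$, ship $R_t$ and stop.
2. Otherwise, let $y_t$ maximize $y-\lambda_tw_t(y)$ over the integers $0\le y\le\min\{K_t,R_t\}$ with $w_t(y)\le1$. Put $R_{t+1}=R_t-y_t$ and $\lambda_{t+1}=\lambda_t(1+w_t(y_t))$.
3. If $htR_{t+1}>s\ell$, discard $y_t$ and close in period $t$. Otherwise ship $y_t$.

If period $H-W$ is reached, close.

Both policies are $W$-look-ahead policies. Each of their steps can be carried out in time polynomial in $W$ and $L_{\max}$, by dynamic programming over the pairs (period, residual).

## 5. Worst-Case Analysis

### 5.1. The classical approach

In each period, the classical approach solves the subproblem on the current window, truncated at the deadline, and implements its first decision. We let it use the demand once this is revealed. In [4], the first decision of each subproblem remains independent of the demand. The two versions coincide when the demand is deterministic, as in the tight instance below.

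**Theorem 1.** *The worst-case ratio of the classical approach is exactly $\Phi$.*

**Proof** For each demand, the unexecuted part of the solution of one subproblem is feasible for the next one. Hence the expected cost already incurred, plus the value of the current subproblem, never increases. By (A1), the total is at most $\Phi\,\mathbb E(L)\le\Phi z^*$.

For tightness, take $L=1$, $h=0$ and $K_t=P_t=1$ for all $t$. Let $Q_0=\delta-\epsilon$ with $0<\epsilon<\delta$, let $Q_W=0$, and let $Q_t=\delta$ otherwise. The approach ships in period $0$ and pays $\Phi-\epsilon$, whereas $z^*=1$. □

With deterministic demand, no fixed costs and unlimited capacities, one may take $\Phi=M_2/m_2$. This recovers the upper bound of [4, Theorem 6].

### 5.2. The budgeted policies

The next lemma reduces the analysis to two estimates for each demand.

**Lemma 4.** *Let a policy begin with the first step, with $s=s_N$ and $N\ge1$. Suppose that, for every retained $\ell$, its excess from period $r$ on is*

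*(i) at most $(N-1)s\ell+\delta\ell$;*

*(ii) at most $(N-1)s\ell+X(\ell)$ whenever $\ell\notin F$ and $X(\ell)<s\ell$.*

*Then its cost $z$ satisfies $z\le a_Nz^*$.*

**Proof** Write $a=a_N$, so that $as=\delta$ and $a=1+Ns$. If no demand is retained, then $F=\mathcal U$. By (A1), Lemma 3(b) and (2),
$$z\le\mathbb E(L)+as\,\mathbb E(L)\le\mathbb E(L)+aX_0\le az^*.$$

Otherwise, we claim that the excess not counted in Lemma 3(a) is, for every $\ell$, at most
$$(N-1)s\ell+as\ell\,\mathbf 1_{\{\ell\in F\}}+aX(\ell).$$
For $\ell\in F$, this follows from (i), or from the cost of closing if $\ell$ is not retained. For $\ell\notin F$ with $X(\ell)\ge s\ell$, it follows from (i), since $\delta\ell\le aX(\ell)$. In the remaining case it follows from (ii).

Taking expectations and using both parts of Lemma 3, we obtain
$$z\le(1+Ns)\,\mathbb E(L)+aX_0+a\,\mathbb E[X(L)]=az^*.$$
□

**Theorem 2.** *Under (A1) and (A2), the cost of the block policy is at most $a_nz^*$.*

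**Proof** We apply Lemma 4 with $N=n$. From period $r$ on, the policy executes at most $n-1$ plans of excess at most $s\ell$, and one closing plan. This gives (i).

Let $\ell\notin F$ and $X(\ell)<s\ell$. We show by induction that the policy reaches each block with a residual not larger than the optimal one. This holds for $B_1$ because $\ell\notin F$.

Suppose it holds for $B_j$, with $j<n$, and apply Lemma 2 to the optimal shipments on $B_j$. We get a plan with excess at most $X(\ell)<s\ell$ and with final residual not larger than the optimal one. So the policy does not close, and the plan it selects proves the claim for $B_{j+1}$.

On $B_n$ the optimal shipments form a complete plan. By Lemma 2, closing has excess at most $X(\ell)$. This gives (ii). □

**Theorem 3.** *Under (A1) and (A2), the cost of the doubling policy is at most $a_Nz^*$, where $N=\log_2L_{\max}+2$.*

**Proof** Fix a retained $\ell$. Call *ordinary* the shipments $y_t$ that are chosen in step 2 and executed in step 3.

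Each of them satisfies $y_t<R_t$, since otherwise step 1 would have applied. Comparison with $y=0$ in step 2 gives
$$y_t\ge\lambda_tw_t(y_t)=\lambda_{t+1}-\lambda_t .$$
The ordinary shipments total at most $\ell-1$, so the weight is at most $\ell$ after the last of them. Since $2^w\le1+w$ on $[0,1]$,
$$\sum_{t\ \mathrm{ordinary}}w_t(y_t)\le\log_2\ell .\tag{3}$$

We now bound the contribution of the remaining shipments to $s\ell\sum_tw_t(y_t)$. A shipment in step 1 contributes at most $s\ell$. Closing in period $t$ contributes $h(t-1)R_t$ plus the excess of the closing plan. Moreover $h(t-1)R_t\le s\ell$, because either $t=1$ or the test in step 3 was passed in period $t-1$. Together with (3), this gives (i).

To prove (ii), let $\ell\notin F$ and $X(\ell)<s\ell$. Then $R_1\le R_1^*$ and $\sum_{k\ge1}w_k(y_k^*)<1$. Suppose that step 2 is carried out in periods $1,\dots,t$.

For $k\le t$ we have $y_k^*<R_k$. Otherwise $R_k\le K_k$ and $w_k(R_k)\le w_k(y^*_k)<1$, and step 1 would have applied. Hence $y_k^*$ is a candidate in step 2, and
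$$\sum_{k=1}^t(y_k-y_k^*)\ge\sum_{k=1}^t\lambda_kw_k(y_k)-\sum_{k=1}^t\lambda_kw_k(y_k^*)>(\lambda_{t+1}-1)-\lambda_{t+1}=-1 .$$
The left-hand side is an integer, so it is non-negative. Thus $R_{t+1}\le R_{t+1}^*$, and
$$htR_{t+1}\le htR^*_{t+1}\le X(\ell)<s\ell .$$
The policy therefore never closes in step 3.

It either stops in step 1, which contributes at most $s\ell$, or closes in period $t=H-W$ with $R_t\le R_t^*$. In the latter case, by Lemma 2, closing contributes at most $h(t-1)R_t^*$ plus the optimal excess on $t,\dots,H-1$. This sum is at most $X(\ell)$. Together with (3), this gives (ii), and Lemma 4 applies. □

The choice among the three policies can be made in advance, from $n$, $L_{\max}$ and $\Phi$. Hence
$$\rho^*\le\alpha\big(\min\{n,\ \log_2\Lambda+2\},\ \Phi\big).\tag{4}$$

### 5.3. Lower bounds for all policies

In the instances below, all data are deterministic, $h=0$, and $P_t=1$ unless stated otherwise. A period is *standard* if $K_t=L$, $Q_t=\delta L$ and $P_t=1$. Every period that we do not describe is standard. Each window will contain a standard period, so (A1) and (A2) hold.

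Let $\beta(N,\Phi)$ be the positive root of $\beta^2+(N-1)\beta=N\Phi$.

**Theorem 4.** *Let $N=\min\{n,\lceil\log_2\Lambda\rceil\}$. Then $\rho^*\ge\beta(N,\Phi)$. Every randomized $W$-look-ahead policy has worst-case ratio at least $\beta(N,\Phi)/2$.*

**Proof** Write $\beta=\beta(N,\Phi)$ and $u=(\beta-1)/N>0$. Then $1+Nu=\beta=\Phi/(1+u)$. Take $L=\Lambda$ if $\Lambda$ is finite, and $L=2^n$ otherwise. We have $2^{N-1}<L$ and $NW\le H-1$.

*Instance $I_N$.* For $j=0,\dots,N-1$, period $jW$ offers capacity $2^j$ at fixed cost $uL$. Period $NW$ offers capacity $L$ at no fixed cost. Here $z^*=L$.

*Instance $I_j$, for $0\le j<N$.* The periods before $(j+1)W$ are as in $I_N$. Period $(j+1)W$ offers capacity $L-2^j$ at no fixed cost. Buying in periods $jW$ and $(j+1)W$ shows that $z^*\le(1+u)L$.

In period $jW$, a policy cannot distinguish $I_j$ from $I_N$. Let $\pi_j$ be the common probability that it buys in that period. Its ratio on $I_N$ is at least $1+u\sum_j\pi_j$.

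If it does not buy in period $jW$ of $I_j$, the other non-standard periods provide only $(2^j-1)+(L-2^j)<L$ units. It must then pay $\delta L$ in a standard period. Its ratio on $I_j$ is thus at least $(1+\delta(1-\pi_j))/(1+u)$.

For a deterministic policy, either all $\pi_j$ equal $1$ or some $\pi_j$ equals $0$. In both cases the ratio is at least $\beta$. For a randomized policy, either all $\pi_j$ are at least $1/2$ or some $\pi_j$ is smaller. In both cases the ratio is at least $\beta/2$. □

We now show that the formula $\alpha(n,\Phi)$ itself cannot be improved.

**Theorem 5.** *Let $\Lambda=\infty$ and $\alpha=\alpha(n,\Phi)$.*

*(a) If $H\le2W$, then $\rho^*=\alpha=\frac12(1+\sqrt{4\Phi-3})$.*

*(b) If the integer $k$ satisfies $1\le k\le W-1$ and $n(W+k-1)\le H-1$, then*
$$\alpha-\frac{\alpha-1}k\le\rho^*\le\alpha .$$

**Proof** The upper bounds follow from (4). Fix a deterministic policy.

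(a) Here $n=1$, $\alpha<\Phi$ and $\alpha^2=\alpha+\delta$. Period $0$ has $K_0=L$, $Q_0=0$ and $P_0=\Phi$. Period $W$ has $Q_W=0$ and a capacity $K_W$ that the policy does not see when it chooses $y_0$. Put $x=\delta y_0/L$.

If $x\ge\alpha-1$, take $K_W=L$. Then $z^*=L$ and the ratio is at least $1+x\ge\alpha$.

Otherwise $y_0<L$, and we take $K_W=L-\lfloor y_0\rfloor-1$. The policy needs a standard period and pays at least $(\Phi+x)L$. Shipping $\lfloor y_0\rfloor+1$ units in period $0$ and the rest in period $W$ shows that $z^*\le(1+x)L+\delta$. The function $(\Phi+x)/(1+x)$ is decreasing and equals $\alpha$ at $x=\alpha-1$. The ratio is therefore at least $\alpha/(1+\delta/L)$. Let $L\to\infty$.

(b) Put $s=(\alpha-1)/n$ and $\epsilon=s/k$. We have $\alpha\le\Phi$ and, since $\alpha\le a_n$, also $\alpha s\le\delta$. Checking the two endpoints gives
$$\Phi+nx\ge\alpha(1+x)\qquad\text{for }0\le x\le s.\tag{5}$$

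Let $d_j=(k+1)^{n-j}$ for $j=0,\dots,n$, and let $L=2^{d_0}$. We build the instance in $n$ consecutive rounds of $W+k-1$ periods, starting in period $0$. We keep two integers, initially $v=k+1$ and $b=0$.

In round $j=1,\dots,n$, the first $v-1$ periods carry offers numbered $i=1,\dots,v-1$. Offer $i$ has capacity $2^{b+id_j}$ and fixed cost $i\epsilon L$. The other periods of the round are standard.

The policy decides on all these offers before it sees any period after the round. The next round may therefore depend on these decisions. Let $i$ be the largest number of an offer it buys, with $i=0$ if it buys none. If $i<v-1$, we *mark* offer $i+1$ and remove any earlier mark. In all cases we then replace $b$ by $b+id_j$ and $v$ by $i+1$.

The value $v$ never increases, and it decreases exactly when a new offer is marked. In round $j$, the value $b$ grows by at most $kd_j=d_{j-1}-d_j$. Thus the quantity $b+d_j$, evaluated after round $j$, is non-increasing in $j$, and all capacities are at most $L$. By induction, the following hold after round $j$:

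- the offers bought so far have capacities that are distinct powers of two, each at most $2^b$;
- if $v\le k$, the marked offer was not bought, has fixed cost $v\epsilon L$, and has capacity at least $2^{b+d_j}$.

Let $v$ and $b$ now denote the final values. In every round, the policy has paid at least $(v-1)\epsilon L$. We end the construction with an offer at no fixed cost in period $n(W+k-1)$. Every run of non-standard periods has length at most $k<W$, so each window contains a standard period.

If $v=k+1$, we give the last offer capacity $L$. Then $z^*=L$, and the ratio is at least $1+nk\epsilon=\alpha$.

If $v\le k$, let $C\ge2^{b+1}$ be the capacity of the marked offer, and give the last offer capacity $L-C$. The offers bought in the rounds total less than $2^{b+1}\le C$, so the policy also needs a standard period. It pays at least $(\Phi+n(v-1)\epsilon)L$. The marked offer and the last offer together show that $z^*\le(1+v\epsilon)L$. By (5) with $x=v\epsilon\le s$, the ratio is at least
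$$\frac{\Phi+nx-n\epsilon}{1+x}\ge\alpha-n\epsilon=\alpha-\frac{\alpha-1}k .$$
□

**Corollary 1.** *Let $N=\min\{n,\lceil\log_2\Lambda\rceil\}$.*

*(a) For all $2\le W<H$, $\Phi>1$ and $\Lambda\ge2$,*
$$0.61\min\{\Phi,\sqrt{N\Phi}\}\le\rho^*\le\min\Big\{\Phi,\ \sqrt{(N+2)\Phi}+\tfrac12\Big\}.$$
*Half of the lower bound holds for randomized policies.*

*(b) If $\Lambda=\infty$, then $\sqrt{n\Phi}-\frac{n-1}2\le\rho^*\le\sqrt{n\Phi}+\frac12$.*

*(c) If $\Lambda=\infty$, $W\to\infty$ and $H/W\to\tau$ for a non-integer $\tau>1$, then $\rho^*\to\alpha(\lfloor\tau\rfloor,\Phi)$. In this limit the classical approach is optimal among deterministic $W$-look-ahead policies if and only if $\lfloor\tau\rfloor\ge\Phi$.*

**Proof** The upper bounds follow from (4), because $a_M\le\sqrt{M\Phi}+\frac12$ for all $M\ge1$.

For (a), the number $x=0.61\min\{\Phi,\sqrt{N\Phi}\}$ satisfies $x^2+(N-1)x\le(0.61^2+0.61)N\Phi<N\Phi$. Hence $x\le\beta(N,\Phi)$, and Theorem 4 applies.

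For (b), use Theorem 4 and
$$2\beta(n,\Phi)=\sqrt{(n-1)^2+4n\Phi}-(n-1).$$

For (c), eventually $n=\lfloor\tau\rfloor$, and $k=\min\{W-1,\lfloor(H-1)/n\rfloor-W+1\}$ tends to infinity. Apply Theorem 5(b) and Theorem 1. □

## 6. Numerical Values of the Bounds

Table 1 evaluates the formulas for $\Phi=100$ and unrestricted demand. The entries are worst-case bounds, not simulation results.

| $n$ | 1 | 2 | 5 | 10 | 50 | 100 |
|---|---|---|---|---|---|---|
| Classical approach | 100 | 100 | 100 | 100 | 100 | 100 |
| Block policy, $a_n$ | 10.46 | 14.58 | 22.75 | 31.97 | 70.86 | 100 |
| Lower bound for every $W$, $\beta(n,\Phi)$ | 10.00 | 13.65 | 20.45 | 27.44 | 50.33 | 62.08 |

Table 1: Worst-case bounds for $\Phi=100$

By Theorem 5, the row of the block policy is the exact optimum for $n=1$, and the limiting optimum for long windows with non-integer $H/W$. If $L_{\max}=12$, as in the experiments of [4], and $\Phi=100$, the doubling policy has ratio below $24.1$ for every deadline.

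## 7. Conclusions

Under (A1) and (A2), the unbounded loss found in [4] can be quantified. The ratio of the classical approach is linear in $\Phi$, however long the window is. Spending a budget in each window reduces it to order $\sqrt{N\Phi}$ whenever $N<\Phi$, where $N$ is the smaller of the number of windows and the logarithm of the largest demand. No policy with the same look-ahead improves on this order.

The results have three limitations. First, the budgeted policies need to know $\Phi$, and their analysis assumes that unit costs are revealed after shipping. Second, the lower bounds concern the information in the window, so they do not apply to methods that read the data of the whole horizon. Third, for a fixed $W$ and $H>2W$, we locate $\rho^*$ only between the bounds of Section 5. Its exact value in that range, and the exact value for randomized policies, remain open.
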